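# A SHORT PROOF OF THE CONVERGENCE RATE OF THE k NEAREST NEIGHBORS CONDITIONAL HAZARD ESTIMATOR FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

• Attouch and Belabed (2014) obtained a pointwise almost complete rate of convergence for the k-NN kernel estimator of the conditional hazard function, for independent functional data and a Hölder model. We give a short, self-contained proof of this rate under their assumptions. Given the k-NN radius, the estimator exceeds a level exactly when a sum of i.i.d. variables, plus one boundary term, is positive. Bernstein's inequality for this sum yields the rate. The same sum yields consistency under continuity and a tail condition, and asymptotic normality under further small ball, kernel and bias conditions. These two companion results are proved in corrected form, and examples show that the corrections are needed.

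**Key-Words:**

• *functional data; k-NN estimator; conditional hazard function; almost complete convergence; asymptotic normality.*

**AMS Subject Classification:**

• 62G05, 62G20.

## 1. INTRODUCTION

The conditional hazard function measures the instantaneous risk of failure given a covariate. For a functional covariate, its kernel estimation with a deterministic bandwidth was studied by Ferraty *et al.* ([7]) and Quintela-del-Río ([16]). Attouch and Belabed ([1]) took as bandwidth the distance to the $k$-th nearest neighbor. Their main result, Theorem 3.3 of [1], is a rate of almost complete convergence. It is accompanied by a consistency theorem and a central limit theorem.

The difficulty is that this bandwidth depends on the whole sample, so the terms of the estimator are dependent. Following Collomb ([5]) and Burba *et al.* ([2]), the proof in [1] encloses the bandwidth between two deterministic ones and imports the fixed-bandwidth theorems of Ferraty and Vieu ([8]). This is done once for the density and once for the distribution function, and a further lemma controls the denominator of the quotient. Other approaches to k-NN estimators use empirical processes; see Kara *et al.* ([12]) and, in finite dimension, Portier ([15]).

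The most direct earlier method known to us conditions on all the covariates, as Lian ([14]) does for regression. Carried over to the hazard function, it still treats the density, the distribution function and their quotient in turn. It also needs a lower bound for the random sum of the weights when the kernel vanishes at 1, and a law of large numbers for the weights to obtain normality.

The proof given here dispenses with these steps. We condition on the radius alone, which makes the neighbors inside the ball i.i.d., and we express the distribution function of the estimator through the sign of a single sum. What remains is one mean, one variance and a binomial bound for the radius. The only limit tools imported are Bernstein's inequality and, for normality, Lindeberg's theorem.

Both devices are classical. The conditional law of nearest neighbors was studied by Kaufmann and Reiss ([13]). It was used by Chaudhuri and Dasgupta ([3]) in classification and by Chen ([4]) for k-NN Kaplan–Meier and Nelson–Aalen estimators, the work closest to ours in method. Replacing a ratio by a linear combination goes back to Geary ([10]) and Fieller ([9]), and Huber ([11]) used the same inversion for M-estimators. Our contribution is to combine them so that all three results of [1] come from one calculation.

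The rate is obtained at the full strength of [1]. The two companion statements are false as printed. Consistency needs a tail condition, such as hypothesis (H3) of [1]. Normality needs an extra factor in the variance and a different bias condition.

Section 2 introduces the estimator. Section 3 states the results and reduces them to three lemmas. Section 4 gives a confidence interval and the counterexamples. Section 5 collects the general tools, and the Appendix proves the three lemmas.

## 2. MODELS AND ESTIMATORS

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a semi-metric space. Given $X=u$, the response has density $f^u$ and distribution function $F^u$. Fix $(x,y)$ with $F^x(y)<1$, and write

$$f=f^x(y),\qquad q=1-F^x(y),\qquad h=h^x(y)=f/q .$$

Put $D=d(x,X)$, $D_i=d(x,X_i)$ and $\varphi(s)=\mathbb P(D<s)$. The bandwidth $H$ is the $k$-th smallest of the $D_i$, where $k=k_n$. Given a kernel $K$, a distribution function $R$ with density $R'$, and $g=g_n>0$, set

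$$A=\frac1g\,R'\Big(\frac{y-Y}{g}\Big),\qquad B=1-R\Big(\frac{y-Y}{g}\Big),$$

and define $A_i,B_i$ in the same way from $Y_i$. In the estimator $\widehat f^x(y)/(1-\widehat F^x(y))$ of [1] the sum of the weights cancels, leaving

$$\widehat h=\frac{\sum_{i=1}^nK(D_i/H)\,A_i}{\sum_{i=1}^nK(D_i/H)\,B_i}. \tag{2.1}$$

If the denominator is zero we put $\widehat h=+\infty$. This is the least favorable convention, so the results hold for any other. For every real $t$ we then have

$$\widehat h\ge t\iff S(t):=\sum_{i=1}^nK(D_i/H)\,(A_i-tB_i)\ge0 . \tag{2.2}$$

Let $\mathbb P_s$, $\mathbb E_s$ and $\operatorname{Var}_s$ refer to the law of $(X,Y)$ given $D<s$. The population counterpart of (2.1) at radius $s$ is

$$\theta(s)=\frac{\mathbb E_s[K(D/s)A]}{\mathbb E_s[K(D/s)B]}, \tag{2.3}$$

taken to be 0 if its denominator vanishes. Finally, put

$$r=\varphi^{-1}(k/n),\qquad \bar r=\varphi^{-1}(2k/n),\qquad \rho=\int R'(v)^2\,dv .$$

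The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the variables $s,t,\delta,\varepsilon$ below.

## 3. ASYMPTOTIC PROPERTIES OF THE k-NN METHOD

### 3.1. The almost complete convergence (a.co.)

Recall that $T_n\to0$ a.co. if $\sum_n\mathbb P(|T_n|>\varepsilon)<\infty$ for all $\varepsilon>0$, and that $T_n=O_{\rm a.co.}(u_n)$ if $\sum_n\mathbb P(|T_n|>Cu_n)<\infty$ for some $C$. We use the following conditions.

**(C1)** $\varphi$ is continuous and strictly increasing on some interval $[0,s_0]$, $s_0>0$.

**(C2)** $K$ is nonnegative, vanishes outside $[0,1]$, and is of one of two types, with positive constants $a_1,a_2,a_3$:

- type I: $a_1\le K\le a_2$ on $[0,1]$;
- type II: $K$ is differentiable on $[0,1]$ with $-a_2\le K'\le-a_1$, and $\int_0^s\varphi(v)\,dv\ge a_3\,s\,\varphi(s)$ for all small $s$.

**(C3)** $R'$ is bounded, and either (a) $R'$ vanishes outside $[-1,1]$, or (b) $f^u(z)$ is bounded over $u$ near $x$ and $z\in\mathbb R$.

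**(C4)** The maps $(u,z)\mapsto f^u(z)$ and $(u,z)\mapsto F^u(z)$ are continuous at $(x,y)$.

**(C5)** $k/n\to0$, $g\to0$ and $kg\to\infty$.

A change of variable, together with Fubini's theorem for $B$, gives

$$\begin{aligned}
\mathbb E[A\mid X=u]&=\int R'(v)\,f^u(y-gv)\,dv&&\longrightarrow\ f,\\
\mathbb E[B\mid X=u]&=\int R'(v)\,\big(1-F^u(y-gv)\big)\,dv&&\longrightarrow\ q,\\
g\,\mathbb E[A^2\mid X=u]&=\int R'(v)^2f^u(y-gv)\,dv&&\longrightarrow\ \rho f .
\end{aligned}\tag{3.1}$$

By (C3), (C4) and dominated convergence, these limits hold along every sequence $u=u_n$ with $d(x,u_n)\to0$. Since $\bar r\to0$, they hold uniformly over $d(x,u)<\bar r$. As $f-hq=0$, the smoothing error

$$\omega_n=\sup_{d(x,u)<r}\big|\mathbb E[A-hB\mid X=u]\big|$$

tends to zero.

**Theorem 3.1.** *Assume (C1)–(C5) and $\log n/(kg)\to0$.*

*(i) We have $\widehat h\to h^x(y)$ a.co.*

*(ii) Suppose also that (C3)(a) holds and that, for some $\alpha,\beta>0$ and all $(u,z)$ near $(x,y)$,*

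$$|f^u(z)-f^x(y)|+|F^u(z)-F^x(y)|\le C\big(d(x,u)^\alpha+|z-y|^\beta\big). \tag{3.2}$$

*Then*

$$\widehat h-h^x(y)=O_{\rm a.co.}\left(\varphi^{-1}\Big(\frac kn\Big)^{\alpha}+g^\beta+\sqrt{\frac{\log n}{kg}}\right).$$

**Proof:** Write $\widehat h-h=(\theta(H)-h)+(\widehat h-\theta(H))$. Lemmas 3.1 and 3.2 below, with $\delta=\varepsilon$, give for large $n$

$$\mathbb P\big(|\widehat h-h|>C(\omega_n+\varepsilon)\big)\le Ce^{-ckg\varepsilon^2},\qquad 0<\varepsilon\le1 .$$

Take $\varepsilon^2=2\log n/(ckg)$, which tends to 0. The right side becomes $Cn^{-2}$, which is summable. Part (i) follows because $\omega_n\to0$. For (ii), inserting (3.2) into the first two integrals of (3.1) gives $\omega_n\le C(r^\alpha+g^\beta)$. □

**Lemma 3.1.** *Under (C1)–(C5), for large $n$ and all $0<\delta\le1$,*

$$\mathbb P\Big(H>\bar r\ \text{ or }\ |\theta(H)-h|>C(\omega_n+\delta)\Big)\le e^{-k\delta^2/5}.$$

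**Lemma 3.2.** *Under (C1)–(C5), for large $n$, all $0<s\le\bar r$ and all $0<\varepsilon\le1$,*

$$\mathbb P\big(|\widehat h-\theta(s)|>\varepsilon\mid H=s\big)\le Ce^{-ckg\varepsilon^2}.$$

**Remark 3.1.** Part (ii) contains Theorem 3.3 of [1]. Conditions (C1) and (C2) are (H1) and (H2) there, (C3)(a) follows from (H3), and (C4) and (3.2) follow from the model (H6) for the conditional density and distribution function. The conditions on $g$ follow from (H5), in which $\varphi_x(h)=k/n$ by formula (A.2) of [1]. As in that paper, it is understood that $k/n\to0$, that $F^x(y)<1$, and that $y$ is interior to the compact set in (H6). The moment hypothesis (H8) and the Lipschitz continuity of $R'$ are not used. Part (i) gives Theorem 3.2 of [1] once (C3)(a) or (b) is added; see Example 4.3.

### 3.2. Asymptotic normality

One more condition is required. It consists of (H9) of [1] and the regularity of $K$ that the constants $\alpha_j$ of that paper presuppose.

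**(C6)** $K$ is absolutely continuous on $[0,1]$, and $\varphi(sv)/\varphi(s)\to\lambda(v)$ as $s\downarrow0$, for each $v\in[0,1]$.

Set

$$\alpha_j=K^j(1)-\int_0^1(K^j)'(v)\,\lambda(v)\,dv\quad(j=1,2),\qquad \sigma^2=\frac{\rho\,\alpha_2\,h^x(y)}{\alpha_1^2\,\big(1-F^x(y)\big)} .$$

**Theorem 3.2.** *Assume (C1)–(C6) and $f^x(y)>0$. Then*

$$\sqrt{kg}\,\big(\widehat h-\theta(H)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2). \tag{3.3}$$

*If moreover $\sqrt{kg}\,\omega_n\to0$, then*

$$\sqrt{kg}\,\big(\widehat h-h^x(y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2). \tag{3.4}$$

**Proof:** Lemma 3.1 gives $\mathbb P(H>\bar r)\to0$, so (3.3) follows by integrating Lemma 3.3 below against the law of $H$. Next apply Lemma 3.1 with $\delta=g^{1/4}/\sqrt{kg}$. Since $k\delta^2\to\infty$ and $\sqrt{kg}\,(\omega_n+\delta)\to0$, we get $\sqrt{kg}\,(\theta(H)-h)\to0$ in probability. This proves (3.4). □

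**Lemma 3.3.** *Assume (C1)–(C6) and $f^x(y)>0$, and let $\Phi$ be the standard normal distribution function. For each real $z$, uniformly in $0<s\le\bar r$,*

$$\mathbb P\big(\sqrt{kg}\,(\widehat h-\theta(s))<z\mid H=s\big)\longrightarrow\Phi(z/\sigma).$$

**Remark 3.2.** Statement (3.4) corrects Theorem 3.4 of [1] in two places. The variance includes the factor $\rho$, which appears in Lemma 3.5 of [1] but not in the theorem. Also, the bias condition replaces (H10), which asks that $\sqrt k\,(g^2-r)\to0$ and $1/(kg)=o(g^\beta)$.

Under (C3)(a) and (3.2), our bias condition follows from $\sqrt{kg}\,(r^\alpha+g^\beta)\to0$. It also covers a natural reading of (H10) with a plus sign. Suppose that $R'$ is even and satisfies (C3)(a), that $f^x$ is $C^2$ near $y$, and that $f^u(z)$ and $F^u(z)$ are Lipschitz in $u$, uniformly for $z$ near $y$. Taylor's formula in (3.1) then gives $\omega_n=O(r+g^2)$, so $\sqrt k\,(g^2+r)\to0$ suffices.

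## 4. APPLICATIONS

### 4.1. Conditional confidence interval

Assume the hypotheses of (3.4) and put $K_i=K(D_i/H)$. By Lemma 5.1, Chebyshev's inequality and formulas (A.1) and (A.2) of the Appendix, the averages $k^{-1}\sum K_i^j$ and $k^{-1}\sum K_iB_i$ tend in probability to $\alpha_j$ and $\alpha_1q$. The interval

$$\widehat h\ \pm\ \Phi^{-1}(1-\zeta/2)\left(\frac{\rho\,\widehat h\,\sum K_i^2}{g\,\big(\sum K_i\big)\big(\sum K_iB_i\big)}\right)^{1/2}$$

therefore has asymptotic level $1-\zeta$.

### 4.2. Why the corrections are needed

In all three examples, $X$ is uniform on $\mathcal E=[0,1]$, $x=0$, $K=\mathbf 1_{[0,1]}$ and $k=\lfloor n^{9/10}\rfloor$. Thus $r=k/n$ and $\alpha_1=\alpha_2=1$.

In the first two, $R'(v)=\frac34(1-v^2)^+$, $g=\sqrt{k/n}$ and $y=1/4$. Hypotheses (H1)–(H10) of [1] all hold, with $\alpha=\beta=1$ and a small interval around $y$ in (H6).

**Example 4.1 (the variance).** Let $Y$ be uniform on $[0,1]$ and independent of $X$. Then $\omega_n=0$ for large $n$, and $\rho=3/5$. By (3.4), the statistic in Theorem 3.4 of [1] tends to $\mathcal N(0,3/5)$ instead of $\mathcal N(0,1)$.

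**Example 4.2 (the bias).** Given $X=u$, let $Y$ be uniform on $[0,1/(1+u)]$. For $g<1/4$,

$$\theta(s)=\frac{4(1+s/2)}{3-s/2}\ge h+\frac{2s}3 .$$

Chebyshev's inequality for the number of $D_i$ below $r/2$ gives $\mathbb P(H<r/2)\to0$. Since $\sqrt{kg}\,r\to\infty$, it follows from (3.3) that $\sqrt{kg}\,(\widehat h-h)\to+\infty$ in probability.

**Example 4.3 (the tails).** Take $y=0$ and $g=1/j$ with $j=\lfloor\log n\rfloor$. Let $R'$ be a bounded continuous density with finite first moment, such that $R'\ge1/2$ on $[l,l+2^{-l}]$ for every integer $l\ge1$. Let $Y$ be independent of $X$, with a density vanishing on $(-1,1)$, with $\mathbb P(Y>0)=1/2$, and with

$$\mathbb P(1\le-Y\le1+\eta)=\big(\log(1/\eta)\big)^{-1/2}\quad\text{for small }\eta .$$

The hypotheses listed in Theorem 3.2 of [1] hold, and $h=0$. However, $A\ge j/2$ when $1\le-Y\le1+2^{-j}/j$, so $\mathbb EA\ge c\sqrt j$. The estimator is at least an average of $k$ independent copies of $A$, and this average has variance $O(j^2/k)\to0$. Hence $\widehat h\to+\infty$ in probability.

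## 5. GENERAL TECHNICAL TOOLS

The first lemma is standard (compare [13]), and we include its proof. Conditional probabilities given $H=s$ always refer to the version it provides.

**Lemma 5.1.** *Assume (C1). Given $H=s\in(0,s_0)$, exactly one $D_i$ equals $s$, and the $k-1$ pairs $(D_i,Y_i)$ with $D_i<s$, listed by increasing index, are i.i.d. with the law of $(D,Y)$ under $\mathbb P_s$.*

**Proof:** Almost surely there are no ties among distances less than $s_0$. Partition the event $\{H<s_0\}$ according to the index $j$ with $D_j=H$ and the set $I$ of the $k-1$ indices with $D_i<H$. Fix $(j,I)$ and condition on the pairs with indices outside $I$. The only remaining constraints are $D_i<D_j$ for $i\in I$, one for each pair. Under these constraints the pairs in $I$ are independent, each with the law of $(D,Y)$ given $D<s$, where $s=D_j=H$. This joint law depends on $s$ alone, so it is also the conditional law given $H=s$. □

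The other two tools are textbook results.

**Lemma 5.2** (Bernstein's inequality). *Let $\xi_1,\dots,\xi_N$ be independent and centered, with $|\xi_i|\le M$ and $\sum\operatorname{Var}\xi_i\le V$. For $a>0$,*

$$\mathbb P\Big(\sum\xi_i\ge a\Big)\le\exp\Big(-\frac{a^2}{2V+2Ma/3}\Big).$$

**Lemma 5.3** (Lindeberg's theorem, bounded case). *Let $T_n$ be a finite sum of independent variables, each bounded in absolute value by $M_n$, where $M_n\to0$. If $\mathbb ET_n\to\mu$ and $\operatorname{Var}T_n\to\tau^2>0$, then $T_n\xrightarrow{\mathcal D}\mathcal N(\mu,\tau^2)$.*

## APPENDIX

### Proof of Section 3.1

We first describe the sum $S(t)$ of (2.2). Throughout, $n$ is large, $0<s\le\bar r$, and all estimates are uniform in $s$.

Put $w=K(D/s)$ and $\kappa_j(s)=\mathbb E_s w^j$. If $K$ is absolutely continuous on $[0,1]$, then on $\{D<s\}$ we have $w^j=K^j(1)-\int_0^1(K^j)'(v)\mathbf 1_{\{D<sv\}}\,dv$. Taking expectations gives the familiar formula (see [6], [8])

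$$\kappa_j(s)=K^j(1)-\int_0^1(K^j)'(v)\,\frac{\varphi(sv)}{\varphi(s)}\,dv . \tag{A.1}$$

Hence $\kappa_1(s)\ge a_1a_3$ for a kernel of type II. For type I, clearly $\kappa_1(s)\ge a_1$. In both cases $w$ is a bounded function of $X$, so (3.1) gives

$$m(s):=\mathbb E_s[wB]=\kappa_1(s)\,q+o(1)\ge c,\qquad \mathbb E_s[wA]\le C . \tag{A.2}$$

In particular $\theta(s)$ is bounded. For $|t-\theta(s)|\le1$, the variable $Z=w(A-tB)$ satisfies

$$|Z|\le \frac Cg,\qquad \mathbb E_sZ=m(s)\,\big(\theta(s)-t\big),\qquad g\operatorname{Var}_sZ=\kappa_2(s)\,\rho f+o(1). \tag{A.3}$$

The first relation holds because $K$, $R'$, $B$ and $t$ are bounded. The second is the definition (2.3). For the third, $g\,\mathbb E_s[w^2A^2]=\kappa_2(s)\rho f+o(1)$ by (3.1). The other terms of $\operatorname{Var}_sZ$ are bounded by (A.2) and $0\le B\le1$, so they tend to zero after multiplication by $g$.

By Lemma 5.1, given $H=s$,

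$$S(t)=Z_0+Z_1+\dots+Z_{k-1}, \tag{A.4}$$

where $Z_1,\dots,Z_{k-1}$ are i.i.d. with the law of $Z$ under $\mathbb P_s$. The term $Z_0$ comes from the $k$-th neighbor, and we use only that $|Z_0|\le C/g$.

**Proof of Lemma 3.1:** Let $s_\delta=\varphi^{-1}((1+\delta)k/n)\le\bar r$. The number $N$ of indices with $D_i<s_\delta$ is binomial, with mean $(1+\delta)k$ and variance at most $2k$. As in Proposition 1 of [14], which treats $\delta=1$, Bernstein's inequality gives

$$\mathbb P(H>s_\delta)\le\mathbb P(\mathbb EN-N\ge\delta k)\le\exp\Big(-\frac{\delta^2k^2}{4k+2\delta k/3}\Big)\le e^{-k\delta^2/5}.$$

For $s\le s_\delta$ we have $\mathbb P_s(D\ge r)=(1-\varphi(r)/\varphi(s))^+\le\delta$. The quantity $|\mathbb E[A-hB\mid X]|$ is at most $\omega_n$ on $\{D<r\}$, and by (3.1) it is bounded on $\{D<\bar r\}$. Therefore

$$|\theta(s)-h|=\frac{|\mathbb E_s[w(A-hB)]|}{m(s)}\le C(\omega_n+\delta).\qquad\square$$

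The split at $D=r$ is what gives the radius $\varphi^{-1}(k/n)$ in Theorem 3.1. The bound $H\le\bar r$ alone would lose this: if $\varphi(s)=1/\log(1/s)$ near 0, then $\bar r=\sqrt r$.

**Proof of Lemma 3.2:** Condition on $H=s$. By (2.2), the event $|\widehat h-\theta(s)|>\varepsilon$ forces $S(\theta(s)+\varepsilon)\ge0$ or $S(\theta(s)-\varepsilon)<0$. For $t=\theta(s)\pm\varepsilon$ we have $\mathbb E_sZ=\mp m(s)\varepsilon$. So by (A.4), for one of these two values of $t$,

$$\Big|\sum_{i=1}^{k-1}(Z_i-\mathbb E_sZ)\Big|\ge(k-1)\,m(s)\,\varepsilon-\frac Cg\ge ck\varepsilon ,$$

provided that $kg\varepsilon\ge C_0$ for a suitable constant $C_0$. By (A.3), Lemma 5.2 applies with $M=C/g$ and $V=Ck/g$. As $\varepsilon\le1$, it bounds the probability of this event by $4e^{-ckg\varepsilon^2}$.

If $kg\varepsilon<C_0$, then $kg\varepsilon^2<C_0$, and the lemma is trivial once $C\ge e^{cC_0}$. □

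### Proof of Section 3.2

**Proof of Lemma 3.3:** It suffices to prove the limit along an arbitrary sequence $s=s_n\in(0,\bar r]$. By (A.1), (C6) and dominated convergence, $\kappa_j(s)\to\alpha_j$. Both limits are positive, since $\kappa_1\ge c$ and $\kappa_2\ge\kappa_1^2$.

Take $t=\theta(s)+z/\sqrt{kg}$ and multiply (A.4) by $\sqrt{g/k}$. Every term, including the boundary term, is then bounded by $C/\sqrt{kg}\to0$. By (A.2) and (A.3), the sum of the $k-1$ independent terms has mean tending to $-z\alpha_1q$ and variance tending to $\alpha_2\rho f$. Now (2.2) and Lemma 5.3 give

$$\mathbb P(\widehat h<t\mid H=s)=\mathbb P(S(t)<0\mid H=s)\longrightarrow\Phi\Big(\frac{z\,\alpha_1q}{\sqrt{\alpha_2\rho f}}\Big)=\Phi(z/\sigma).\qquad\square$$

## REFERENCES

[1] Attouch, M.K. and Belabed, F.Z. (2014). The k nearest neighbors estimation of the conditional hazard function for functional data, *REVSTAT*, **12**(3), 273–297.

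[2] Burba, F.; Ferraty, F. and Vieu, P. (2009). k-Nearest Neighbour method in functional nonparametric regression, *J. Nonparametr. Stat.*, **21**(4), 453–469.

[3] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification, *Advances in Neural Information Processing Systems*, **27**.

[4] Chen, G.H. (2019). Nearest neighbor and kernel survival analysis: nonasymptotic error bounds and strong consistency rates, *International Conference on Machine Learning*, arXiv:1905.05285.

[5] Collomb, G. (1980). Estimation de la régression par la méthode des k plus proches voisins avec noyau: quelques propriétés de convergence ponctuelle, *Lecture Notes in Mathematics*, **821**, Springer, 159–175.

[6] Ferraty, F.; Mas, A. and Vieu, P. (2006). Advances on nonparametric regression for functional variables, arXiv:math/0603084.

[7] Ferraty, F.; Rabhi, A. and Vieu, P. (2008). Estimation non paramétrique de la fonction de hasard avec variable explicative fonctionnelle, *Rev. Roumaine Math. Pures Appl.*, **53**, 1–18.

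[8] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*, Springer, New York.

[9] Fieller, E.C. (1932). The distribution of the index in a normal bivariate population, *Biometrika*, **24**, 428–440.

[10] Geary, R.C. (1930). The frequency distribution of the quotient of two normal variates, *J. Roy. Statist. Soc.*, **93**, 442–446.

[11] Huber, P.J. (1964). Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73–101.

[12] Kara, L.-Z.; Laksaci, A.; Rachdi, M. and Vieu, P. (2017). Data-driven kNN estimation in nonparametric functional data analysis, *J. Multivariate Anal.*, **153**, 176–188.

[13] Kaufmann, E. and Reiss, R.-D. (1992). On conditional distributions of nearest neighbors, *J. Multivariate Anal.*, **42**, 67–76.

[14] Lian, H. (2012). Convergence of nonparametric functional regression estimates with functional responses, *Electron. J. Statist.*, **6**, 1373–1391, arXiv:1111.6230.

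[15] Portier, F. (2021). Nearest neighbor empirical processes, arXiv:2110.15083.

[16] Quintela-del-Río, A. (2008). Hazard function given a functional variable: non-parametric estimation under strong mixing conditions, *J. Nonparametr. Stat.*, **20**, 413–430.
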